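# A Short Proof of the Peters–Walker Local Convergence Theorem for a Mixture of Distinct Normal Distributions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Consider independent observations $x_1,x_2,\ldots\in\mathbb R^n$ drawn from the density

$$p^o=\sum_{i=1}^m\alpha_i^o\,p_i^o,\qquad \alpha_i^o>0,\qquad \sum_{i=1}^m\alpha_i^o=1,$$

where $p_1^o,\ldots,p_m^o$ are distinct normal densities with means $\mu_i^o$ and positive-definite covariances $\Sigma_i^o$. Write $\theta^o$ for these true parameters. For trial parameters $\theta=(\alpha_i,\mu_i,\Sigma_i)_{i=1,\ldots,m}$, let $p_i$ be the normal density with mean $\mu_i$ and covariance $\Sigma_i$, and put

$$f_i=\alpha_ip_i,\qquad p=\sum_i f_i,\qquad w_i=f_i/p .$$

A maximum-likelihood estimate is a local maximizer of $L=\sum_{k=1}^N\log p(x_k)$ subject to $\sum_i\alpha_i=1$. It is sought among the solutions of the *likelihood equations*

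$$\alpha_i=\frac1N\sum_k w_i(x_k),\quad
\mu_i=\frac{\sum_k x_kw_i(x_k)}{\sum_k w_i(x_k)},\quad
\Sigma_i=\frac{\sum_k (x_k-\mu_i)(x_k-\mu_i)^Tw_i(x_k)}{\sum_k w_i(x_k)}. \tag{1}$$

With probability 1, for all large $N$, these equations have exactly one solution $\theta_N$ in a certain fixed ball about $\theta^o$. This solution locally maximizes $L$ and tends to $\theta^o$, and it is called the *consistent maximum-likelihood estimate*. These facts are proved in the appendix.

Peters and Walker [6] studied the iteration that moves the parameters toward the right-hand sides of (1) with a step-size $\epsilon$. They proved that, with probability tending to 1, it is locally contractive near $\theta_N$ for small $\epsilon>0$. (Distinctness of the components is tacit in [6]. Without it $\theta_N$ is not well defined; see Section 4.) Their proof computes nine blocks of a derivative and then their expectations. In [7] they extended the result to $0<\epsilon<2$, with probability 1.

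For $\epsilon=1$ the iteration is a variant of the EM algorithm, whose theory offers shorter routes. Sundberg [10] and Dempster, Laird, and Rubin [2] expressed the derivative of the EM map as the ratio of missing to complete information; see also Louis [5] and, recently, Wang [11]. Redner and Walker [8] proved local convergence for mixtures from exponential families with nonsingular Fisher information. Xu and Jordan [13] wrote the EM step for normal mixtures as an explicit matrix times the gradient of $L$. Xu [12] showed that EM has the same local rate as the variant considered here.

In this note we prove the theorem of [6], in the stronger form of [7], by differentiating one scalar identity once. The identity says that an EM step matches moments. This is classical, and it underlies both [10], the earlier argument closest to ours, and the work of Kunstner, Kumar, and Schmidt [4]. The resulting formula (6) is a form of the missing-information principle and is not claimed as new. The simplification comes from leaving the weights unnormalized and representing a change of parameters by $m$ quadratic polynomials, which are then used as test functions in the identity. Weights, means, and covariances are thereby handled together, with no block computations, Hessians, or change of parameters. The same argument yields the existence and uniqueness of $\theta_N$.

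## 2. The iterative procedure.

Let $\mathcal V$ be the vector space of all $m$-tuples of triples $(\alpha_i,\mu_i,\Sigma_i)$, with $\alpha_i\in\mathbb R$, $\mu_i\in\mathbb R^n$, and $\Sigma_i$ a symmetric $n\times n$ matrix. Let $\Omega$ be the open subset on which every $\alpha_i$ is positive and every $\Sigma_i$ is positive-definite. The weights of a point of $\Omega$ need not sum to 1. For a function $g$ of $x$, set

$$E_Ng=\frac1N\sum_{k=1}^Ng(x_k),\qquad E_\infty g=\int g\,p^o\,dx .$$

For $N\le\infty$, define $G_N:\Omega\to\mathcal V$ by $G_N(\theta)=(A_i,M_i,S_i)_{i=1,\ldots,m}$, where

$$A_i=E_Nw_i,\qquad M_i=\frac{E_N[x\,w_i]}{A_i},\qquad S_i=\frac{E_N[(x-\mu_i)(x-\mu_i)^Tw_i]}{A_i}.$$

For finite $N$, the solutions of (1) are the fixed points of $G_N$, and the procedure of [6] is

$$\theta^{(j+1)}=\Phi_\epsilon(\theta^{(j)}),\qquad \Phi_\epsilon(\theta)=(1-\epsilon)\theta+\epsilon\,G_N(\theta). \tag{2}$$

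As in [6], $\Phi_\epsilon$ is called *locally contractive* near $\theta$, in a given norm on $\mathcal V$, if there is a $\lambda<1$ such that

$$\|\Phi_\epsilon(\theta')-\theta\|\le\lambda\,\|\theta'-\theta\| \tag{3}$$

for all $\theta'$ in some ball about $\theta$. At a fixed point, (3) holds whenever the derivative $\nabla\Phi_\epsilon(\theta)$ has operator norm less than 1: any $\lambda$ strictly between that norm and 1 will do.

## 3. Local contractibility and convergence.

**Theorem.** *Suppose that the true weights are positive and the true component densities are distinct. With probability 1, for all sufficiently large $N$, there is a norm on $\mathcal V$ in which $\Phi_\epsilon$ is locally contractive near the consistent maximum-likelihood estimate for every $\epsilon\in(0,2)$. In particular, the probability that this holds for a sample of size $N$ tends to 1.*

Iterating (3) gives the following.

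**Corollary.** *Under the same assumptions, with probability 1, for all sufficiently large $N$ and every $\epsilon\in(0,2)$, the procedure (2) converges to the consistent maximum-likelihood estimate from all starting values close enough to it.*

**Proof of the theorem.** We introduce an inner product and find the derivative of $G_N$ at any fixed point. We apply the result first to $N=\infty$ and then to large finite $N$.

*(a) An inner product.* The function $\log f_i$ is a quadratic polynomial in $x$ whose coefficients are smooth in $\theta\in\Omega$. For $u\in\mathcal V$, let $\partial_u$ denote differentiation with respect to $\theta$ in the direction $u$, and define

$$u_i=\partial_u\log f_i,\qquad \bar u=\sum_iw_iu_i .$$

Thus $u_i$ denotes a polynomial in $x$ of degree at most 2, depending linearly on $u$. Its coefficients will not be needed. We have

$$\partial_uf_i=u_if_i,\qquad \partial_uw_i=(u_i-\bar u)\,w_i . \tag{4}$$

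Since $0<w_i\le1$, repeated use of (4) bounds each $\theta$-derivative of $w_i$ by a polynomial in $x$, uniformly on compact subsets of $\Omega$. On such sets $f_i$ also has uniform Gaussian decay. Hence $G_N$ is smooth for $N\le\infty$, and we may differentiate under the integrals below.

Set

$$\langle u,v\rangle_\theta=\sum_i\int u_iv_if_i\,dx .$$

This is an inner product on $\mathcal V$. Indeed, if $\langle u,u\rangle_\theta=0$, then every $\partial_uf_i$ vanishes identically. So $\partial_u$ annihilates the moments $\alpha_i$, $\alpha_i\mu_i$, $\alpha_i(\Sigma_i+\mu_i\mu_i^T)$ of $f_i$, and therefore, in turn, $\alpha_i$, $\mu_i$, $\Sigma_i$. That is, $u=0$.

*(b) The derivative at a fixed point.* Let $N\le\infty$, let $\theta$ be a fixed point of $G_N$, and put $J=\nabla G_N(\theta)$. Let $T$ be the map obtained from $G_N$ on replacing $S_i$ by $S_i-(M_i-\mu_i)(M_i-\mu_i)^T$. Both factors of the subtracted term vanish at $\theta$, so $T(\theta)=\theta$ and $\nabla T(\theta)=J$.

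For $\theta'$ near $\theta$, the point $T(\theta')$ lies in $\Omega$. Its $i$th triple consists of the mass, mean, and covariance of the measure $g\mapsto E_N[g\,w_i(\cdot\,;\theta')]$. Consequently,

$$\int q(x)\,f_i(x;T(\theta'))\,dx=E_N[\,q\,w_i(\cdot\,;\theta')\,] \tag{5}$$

for every polynomial $q$ of degree at most 2. Hold $q$ fixed and differentiate at $\theta'=\theta$ in the direction $u$. By (4),

$$\int q\,(Ju)_i\,f_i\,dx=E_N[\,q\,(u_i-\bar u)\,w_i\,].$$

Now take $q=v_i$ and sum over $i$. Since $\sum_i(u_i-\bar u)w_i=0$, the result can be written

$$\langle Ju,v\rangle_\theta=E_N\sum_iw_i\,(u_i-\bar u)(v_i-\bar v). \tag{6}$$

Thus $J$ is symmetric and positive-semidefinite with respect to $\langle\cdot,\cdot\rangle_\theta$.

*(c) The true parameters.* At $\theta^o$ we have $w_ip^o=f_i$, so $\theta^o$ is a fixed point of $G_\infty$. For $J^o=\nabla G_\infty(\theta^o)$, formula (6) gives

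$$\langle J^ou,u\rangle_{\theta^o}=\int\Big(\sum_iw_iu_i^2-\bar u^2\Big)p^o\,dx=\langle u,u\rangle_{\theta^o}-\int\bar u^2p^o\,dx . \tag{7}$$

We claim that the last integral is positive when $u\neq0$. In that case some $u_i$ is nonzero, by (a), and $\bar u\,p^o=\sum_i\alpha_i^ou_ip_i^o$. So it suffices to exclude a nontrivial relation $\sum_iq_ip_i^o\equiv0$ with polynomial coefficients. We use the classical argument for exponential polynomials. (For identifiability results of this kind, see Ho and Nguyen [3].)

Take such a relation with the fewest nonzero terms. It has at least two, say $q_1,q_2\ne0$. Division by $p_1^o$ gives

$$q_1+\sum_{i>1}q_ie^{r_i}\equiv0,\qquad r_i=\log(p_i^o/p_1^o).$$

Distinct densities are not proportional, so the polynomial $r_2$ has a nonzero partial derivative $Dr_2$ in some coordinate of $x$. Now $D(qe^r)=(Dq+q\,Dr)e^r$, and comparison of degrees shows that $Dq+q\,Dr\neq0$ whenever $q\ne0$ and $Dr\ne0$. Repeated application of $D$ therefore removes the first term, keeps the second nonzero, and creates no new term. Multiplying back by $p_1^o$ gives a shorter nontrivial relation. This contradiction proves the claim.

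By (b) and (7), $J^o$ is symmetric with eigenvalues in $[0,1)$. Hence $\|J^o\|_o<1$, where $\|\cdot\|_o$ denotes both the norm of $\langle\cdot,\cdot\rangle_{\theta^o}$ and the associated operator norm.

*(d) Large samples.* By continuity, there are a number $\kappa<1$ and a closed $\|\cdot\|_o$-ball $B\subset\Omega$ about $\theta^o$ on which $\|\nabla G_\infty\|_o<\kappa$. With probability 1,

$$G_N\to G_\infty\quad\text{and}\quad\nabla G_N\to\nabla G_\infty\quad\text{uniformly on }B. \tag{8}$$

To see this, let $g(x,\theta)$ be a monomial in $x$ of degree at most 2, multiplied by $w_i$ or by one of its first partial derivatives in $\theta$. By (a), $g$ and $\nabla_\theta g$ are bounded on $B$ by a polynomial $K(x)$. By the strong law of large numbers, with probability 1, $E_NK$ stays bounded and $E_Ng\to E_\infty g$ on a countable dense subset of $B$. The functions $E_Ng$, $N\le\infty$, then share a Lipschitz constant, so the convergence is uniform. The entries of $G_N$ and $\nabla G_N$ are fixed polynomials in $\theta$, these finitely many averages, and the $1/A_i$. Since $E_\infty w_i$ has a positive minimum on $B$, (8) follows.

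Therefore, with probability 1, for all large $N$,

$$\|\nabla G_N\|_o\le\kappa\quad\text{on }B. \tag{9}$$

For such $N$, let $\theta$ be any fixed point of $G_N$ in $B$, and put $J=\nabla G_N(\theta)$. The eigenvalues of $J$ are nonnegative by (b) and at most $\kappa$ by (9). So

$$\nabla\Phi_\epsilon(\theta)=(1-\epsilon)I+\epsilon J$$

is symmetric with respect to $\langle\cdot,\cdot\rangle_\theta$, with eigenvalues in $[\,1-\epsilon,\ 1-\epsilon(1-\kappa)\,]$. For every $\epsilon\in(0,2)$ this interval lies in $(-1,1)$, and (3) holds in the norm of that inner product. The consistent estimate lies in $B$ for large $N$, so the theorem is proved. $\blacksquare$

The range of $\epsilon$ in the theorem cannot be enlarged. Since $\sum_iA_i=1$, each step of (2) multiplies $\sum_i\alpha_i-1$ by $1-\epsilon$. Local contractibility on $\mathcal V$ therefore forces $|1-\epsilon|<1$.

## 4. Concluding remarks.

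The earlier routes to the theorem also need a law of large numbers, as in (d), and the nonsingularity of the Fisher information, which is the claim proved in (c). That nonsingularity is asserted without proof in [6] and assumed in [8]. The saving lies in the rest of the argument, where (5)–(7) replace the following work.

The direct route of [6] computes nine derivative blocks and evaluates normal moments of orders three and four. Here no block is computed, and no moment beyond the second is evaluated.

A proof based on [13] computes the gradient of $L$ in each of the three kinds of parameter and checks that the matrices multiplying it are positive-definite. It then identifies the limiting Hessian with the negative of the Fisher information. A further eigenvalue bound is needed to reach $\epsilon<2$. Here symmetry and both eigenvalue bounds come from (6).

A proof based on [2], [8], or [10] first develops either the second-derivative identities linking the complete, conditional, and observed likelihoods, or an exponential-family parametrization. It must then carry the result over to $\Phi_\epsilon$ on all of $\mathcal V$, including the direction that leaves the constraint $\sum_i\alpha_i=1$. Here (5) is the definition of mean and covariance, and it holds in the original parameters without that constraint.

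Each of these routes also obtains $\theta_N$ from a separate consistency theorem, whose hypotheses must be verified for normal mixtures. Here its existence, uniqueness, and consistency follow from (8) and (9).

Finally, assuming distinct components loses nothing. If some true components coincide, merge them and apply the appendix to the smaller mixture. Dividing a fitted weight among identical copies of its component, in any positive proportions, preserves (1). Every neighborhood of $\theta^o$ then eventually contains a segment of solutions, so the locally unique estimate to which the theorem of [6] refers does not exist.

## Appendix

We verify the properties of $\theta_N$ stated in the introduction. Steps (a)–(d) used them only in the last sentence of the proof, so everything before that sentence is available. Passing from a contractive population EM map to its sample version is in the spirit of Balakrishnan, Wainwright, and Yu [1].

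**Lemma.** *Under the assumptions of the theorem, with probability 1:*

(i) *for all large $N$, the equations (1) have exactly one solution $\theta_N$ in $B$, and $\theta_N\to\theta^o$;*

(ii) *for all large $N$, $\theta_N$ is a strict local maximizer of $L$ subject to $\sum_i\alpha_i=1$.*

**Proof.** Let $\rho$ be the radius of $B$. By (8), $\delta_N=\|G_N(\theta^o)-\theta^o\|_o\to0$. By (9), $G_N$ has Lipschitz constant $\kappa$ on $B$ for large $N$, so it maps $B$ into itself once $\delta_N\le(1-\kappa)\rho$. The contraction mapping principle gives a unique fixed point $\theta_N\in B$, and $\|\theta_N-\theta^o\|_o\le\delta_N/(1-\kappa)$. This proves (i).

For (ii), we remove the constraint by a device of Silverman [9]. On $\Omega$, let

$$\ell=E_N\log p-\int p\,dx .$$

This equals $L/N-1$ on the set where $\sum_i\alpha_i=1$, and that set contains $\theta_N$ because $\sum_iA_i=1$. By (4),

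$$\partial_u\ell=\sum_i\Big(E_N[u_iw_i]-\int u_if_i\,dx\Big),$$

which vanishes at $\theta_N$ by (5). Differentiate once more at $\theta_N$. The terms containing $\partial_uu_i$ cancel, again by (5), since $\partial_uu_i$ is a polynomial of degree at most 2. By (4) and (6), with $J=\nabla G_N(\theta_N)$, what remains is

$$\partial_u^2\ell=\langle Ju,u\rangle_{\theta_N}-\langle u,u\rangle_{\theta_N}\le-(1-\kappa)\langle u,u\rangle_{\theta_N}.$$

So $\theta_N$ is a strict local maximizer of $\ell$ on $\Omega$, and (ii) follows. $\blacksquare$

By (i), any sequence of solutions of (1) that tends to $\theta^o$ in probability equals $\theta_N$ with probability tending to 1. Thus $\theta_N$ is the consistent estimate in the sense of [6] as well.
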